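\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\HH}{{\mathrm H}}
\newcommand{\trace}{\operatorname{trace}}

\begin{document}

\title{Steering a linear stochastic system between Gaussian distributions with a state cost:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When noise and control share a channel, steering a linear system between two nondegenerate Gaussian distributions at least quadratic cost leads to two Riccati equations that are coupled at the endpoints. Chen, Georgiou and Pavon showed that for a uniformly controllable system with a nonnegative state weight these equations have a unique solution, and gave it in closed form. We give a short, self-contained proof. It applies one classical change of variables, centered at the unknown solution itself. The unknown in the boundary condition then appears as the inverse of a closed-loop Gramian, and is therefore the positive root of a quadratic equation. Neither symplectic identities nor an examination of the other roots is needed. The proof also covers every indefinite state weight for which the control Riccati equation has at least one solution on the time interval, a condition that is necessary. The zero-noise case follows under the same assumptions.
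\end{abstract}

\section{Introduction}
The bridge problem of Schr\"odinger \cite{Sch31} is to reconstruct the motion of a population of diffusing particles from its distributions at two instants. Dai Pra \cite{Dai91} recast it as a problem of minimum-energy stochastic control. For linear dynamics and Gaussian marginals the control problem was solved by Chen, Georgiou and Pavon \cite{PartI}. The same authors then added a quadratic penalty on the state and found a sufficient condition for optimality, consisting of two Riccati equations coupled through their boundary values \cite{Losses}. The main theorem of \cite{PartIII} states that this system has exactly one solution and gives its initial value. It continues to serve as a starting point, for instance in risk-sensitive steering \cite{CIH}.

We know of two earlier proofs. Both begin with a study of the Hamiltonian transition matrix. The proof in \cite{PartIII} derives six symplectic identities, shows through an auxiliary Riccati equation that two blocks are invertible, and differentiates their quotient to show that it is monotone. It then expands the boundary conditions into a quadratic equation, rewrites the roots with an identity for matrix square roots, and tests the roots for finite escape. Liu and Tsiotras recover the theorem in their work on more general noise models, in \cite{LTadd} without state cost and in \cite[Section V]{LTmult} for a nonnegative weight. Theirs is the argument closest to ours. They first determine which initial values give a Riccati solution without escape, and use the answer to select the root. We use the same criterion and arrive at the same quadratic equation. Their route to these goes through six lemmas \cite[Lemmas 2--7]{LTmult}, which include the symplectic identities and the invertibility and monotonicity statements above, and through the evaluation of a covariance integral.

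Here we dispense with that study. Our tool is reduction of order, the classical device that expresses all solutions of a Riccati equation through a particular one \cite{Reid,Coppel}. Our contribution is the observation that the theorem follows at once when the particular solution is taken to be \emph{the unknown solution itself}. Its closed-loop Gramian then solves the second Riccati equation, gives the terminal condition, and fixes the choice of root. The sign of the state weight is used only to guarantee that the first Riccati equation has some solution. As a result, the theorem is obtained for all the weights for which it is true.

Section \ref{sec:main} contains the statement and its proof. Section \ref{sec:zero} treats the zero-noise limit, and Section \ref{sec:examples} gives two examples with a negative state weight.

\section{Main results}\label{sec:main}
The steering problem is
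\begin{subequations}\label{eq:problem}
\begin{align}
&\inf_{u\in\cU}\ \mE\int_0^1\big(\|u\|^2+x'Qx\big)\,dt,\label{eq:cost}\\
&dx=Ax\,dt+Bu\,dt+B\,dw,\label{eq:sde}\\
&x(0)\sim\cN(0,\Sigma_0),\qquad x(1)\sim\cN(0,\Sigma_1).\label{eq:marginals}
\end{align}
\end{subequations}
Here $w$ is a standard Wiener process independent of $x(0)$, and $\cU$ is the class of adapted controls of finite energy. The matrices $A$, $B$ and $Q=Q'$ are continuous functions of time.\footnote{The proofs apply unchanged to bounded measurable coefficients, with differential equations understood almost everywhere.} Let $\Psi$ be the transition matrix of $A$. As in \cite{PartIII}, we assume throughout that $(A,B)$ is \emph{uniformly controllable}, meaning that for all $s<t$
\[
M(t,s)=\int_s^t\Psi(t,\tau)B(\tau)B(\tau)'\Psi(t,\tau)'\,d\tau>0 .
\]
If $\dot z=-A'z$, then $\int_0^t\|B'z\|^2d\tau=z(t)'M(t,0)z(t)$. So, for $t>0$,
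\begin{equation}\label{eq:ctrb}
\dot z=-A'z\ \text{ and }\ B'z=0\ \text{ on }[0,t]\quad\Longrightarrow\quad z(0)=0 .
\end{equation}

The system associated with \eqref{eq:problem} in \cite{Losses,PartIII} is
\begin{subequations}\label{eq:system}
\begin{align}
-\dot\Pi&=A'\Pi+\Pi A-\Pi BB'\Pi+Q,\label{eq:Pi}\\
-\dot\HH&=A'\HH+\HH A+\HH BB'\HH-Q,\label{eq:H}\\
\Sigma_0^{-1}&=\Pi(0)+\HH(0),\label{eq:bc0}\\
\Sigma_1^{-1}&=\Pi(1)+\HH(1).\label{eq:bc1}
\end{align}
\end{subequations}
As in those papers, a \emph{solution} of a Riccati equation is symmetric and, unless we say otherwise, defined on all of $[0,1]$. Let $\Phi_{ij}(t,s)$, $i,j=1,2$, be the blocks of the transition matrix of
\begin{equation}\label{eq:ham}
\begin{bmatrix}\dot X\\ \dot Y\end{bmatrix}
=\begin{bmatrix}A&-BB'\\-Q&-A'\end{bmatrix}
\begin{bmatrix}X\\ Y\end{bmatrix},
\end{equation}
and write $\Phi_{ij}$ for $\Phi_{ij}(1,0)$.

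\begin{thm}\label{thm:main}
Let $\Sigma_0,\Sigma_1>0$ and let $(A,B)$ be uniformly controllable. Suppose that $Q\ge0$ or, more generally, that \eqref{eq:Pi} by itself has at least one solution. Then $\Phi_{12}$ is invertible and \eqref{eq:system} has exactly one solution. Its initial values are $\HH(0)=\Sigma_0^{-1}-\Pi(0)$ and
\begin{equation}\label{eq:initial}
\Pi(0)=\frac{\Sigma_0^{-1}}{2}-\Phi_{12}^{-1}\Phi_{11}
-\Sigma_0^{-1/2}\Big(\frac I4+C\Big)^{1/2}\Sigma_0^{-1/2},
\end{equation}
where $C=\Sigma_0^{1/2}\Phi_{12}^{-1}\Sigma_1(\Phi_{12}')^{-1}\Sigma_0^{1/2}$.
\end{thm}

This is \cite[Theorem 1]{PartIII} with the condition on $Q$ made explicit. The arXiv text of \cite{PartIII} states no such condition, and later work reads it as $Q\ge0$ \cite{CIH}. Some condition is needed, as Section \ref{sec:examples} shows. Ours is the weakest possible, since \eqref{eq:Pi} is part of \eqref{eq:system}.

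The proof uses two classical lemmas, which we prove in full from the following substitution. Let $(X,Y)$ satisfy \eqref{eq:ham}, let $P$ be any differentiable square matrix function, and put $Z=PX-Y$. Then
\begin{equation}\label{eq:subst}
\begin{aligned}
\dot X&=(A-BB'P)X+BB'Z,\\
\dot Z&=-(A'-PBB')Z\\
&\quad+(\dot P+A'P+PA-PBB'P+Q)X .
\end{aligned}
\end{equation}
If $X$ is invertible on $[0,1]$, the choice $P=YX^{-1}$ makes $Z=0$, so $YX^{-1}$ satisfies \eqref{eq:Pi}. It is symmetric if its initial value is, because its transpose then solves the same initial value problem.

\begin{lemma}[cf.\ \cite{Reid,Coppel}]\label{lem:reduction}
Let $P$ be a solution of \eqref{eq:Pi}. Define its closed-loop transition matrix $F$ and its Gramian $N$ by
\begin{gather*}
\dot F=(A-BB'P)F,\qquad F(0)=I,\\
N(t)=\int_0^tF^{-1}BB'(F')^{-1}d\tau .
\end{gather*}
(i) For $t>0$ we have $N(t)>0$ and $\Phi_{12}(t,0)=-F(t)N(t)$. In particular $\Phi_{12}$ is invertible. Moreover,
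\begin{equation}\label{eq:S}
S:=-\Phi_{12}^{-1}\Phi_{11}=P(0)+N(1)^{-1}.
\end{equation}
(ii) For every symmetric $K>-N(1)^{-1}$, the solution of \eqref{eq:Pi} starting at $P(0)-K$ exists on $[0,1]$ and equals
\begin{equation}\label{eq:PK}
P-(F')^{-1}K(I+NK)^{-1}F^{-1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $X(0)=I$ and $Y(0)=P(0)-K$, with $K$ arbitrary. The last term in \eqref{eq:subst} vanishes, so $Z=(F')^{-1}K$, and variation of constants gives $X=F(I+NK)$. That is,
\begin{equation}\label{eq:key}
\Phi_{11}(t,0)+\Phi_{12}(t,0)\big(P(0)-K\big)=F(t)\big(I+N(t)K\big).
\end{equation}

(i) If $v'N(t)v=0$, then $z=(F')^{-1}v$ satisfies $B'z=0$ on $[0,t]$. Hence $\dot z=-(A'-PBB')z=-A'z$ there, and $v=0$ by \eqref{eq:ctrb}. The terms linear in $K$ in \eqref{eq:key} give $\Phi_{12}(t,0)=-F(t)N(t)$. Setting $t=1$ and $K=-N(1)^{-1}$ in \eqref{eq:key} gives \eqref{eq:S}.

(ii) For $t>0$ we have $N(t)^{-1}+K\ge N(1)^{-1}+K>0$, so $X=FN(N^{-1}+K)$ is invertible. Thus $YX^{-1}=P-ZX^{-1}$ is a solution, and this is \eqref{eq:PK}.
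\end{IEEEproof}

\begin{lemma}[cf.\ \cite{Kalman}]\label{lem:one}
If $Q\ge0$, then \eqref{eq:Pi} has a solution.
\end{lemma}

\begin{IEEEproof}
Every vector solution $(x,y)$ of \eqref{eq:ham} satisfies
\begin{equation}\label{eq:energy}
\frac{d}{dt}\,x'y=-\|B'y\|^2-x'Qx .
\end{equation}
Take $X(0)=I$ and $Y(0)=0$, suppose $X(s)v=0$, and let $(x,y)=(Xv,Yv)$. Since $x'y$ vanishes at $0$ and at $s$, \eqref{eq:energy} forces $B'y=0$ in between. So $\dot x=Ax$ there, and $x(s)=0$ gives $v=0$. Thus $X$ is invertible and $YX^{-1}$ is a solution.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By hypothesis or by Lemma \ref{lem:one}, equation \eqref{eq:Pi} has a solution $P$. By Lemma \ref{lem:reduction}(i), $\Phi_{12}$ is invertible and $S$ is defined.

\emph{Step 1: The map $\Pi\mapsto W=S-\Pi(0)$ is a bijection from the solutions of \eqref{eq:Pi} onto the positive definite matrices.}
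By \eqref{eq:S} applied to $\Pi$ itself, $W$ is the inverse of the Gramian of $\Pi$ at time $1$, so $W>0$. The map is injective because a solution is determined by its initial value. Given $W>0$, Lemma \ref{lem:reduction}(ii) applied to $P$ with $K=W-N(1)^{-1}$ gives a solution starting at $S-W$.

\emph{Step 2: Eliminating $\HH$.}
Let $\Pi$ be any solution of \eqref{eq:Pi}, and now let $F$ and $N$ be those of $\Pi$. Equations \eqref{eq:H} and \eqref{eq:bc0} say that $-\HH$ solves \eqref{eq:Pi} and starts at $\Pi(0)-\Sigma_0^{-1}$. By Lemma \ref{lem:reduction}(ii) with $K=\Sigma_0^{-1}$, this $\HH$ exists on $[0,1]$ and
\[
\Pi+\HH=\big(F(\Sigma_0+N)F'\big)^{-1}.
\]
By Lemma \ref{lem:reduction}(i), $N(1)=W^{-1}$ and $F(1)=-\Phi_{12}W$. The remaining condition \eqref{eq:bc1} is therefore equivalent to
\begin{equation}\label{eq:quadratic}
\Phi_{12}\,(W\Sigma_0W+W)\,\Phi_{12}'=\Sigma_1 .
\end{equation}
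So the solutions of \eqref{eq:system} correspond one-to-one to the solutions $W>0$ of \eqref{eq:quadratic}.

\emph{Step 3: Solving for $W$.}
With $V=\Sigma_0^{1/2}W\Sigma_0^{1/2}$, equation \eqref{eq:quadratic} reads $(V+I/2)^2=I/4+C$. If $V>0$, uniqueness of the positive square root gives $V=(I/4+C)^{1/2}-I/2$. Conversely, this $V$ solves the equation and is positive definite, because $C>0$. Hence \eqref{eq:system} has exactly one solution, and $\Pi(0)=S-\Sigma_0^{-1/2}V\Sigma_0^{-1/2}$ is \eqref{eq:initial}.
\end{IEEEproof}

\begin{remark}
In dimension $n$, equation \eqref{eq:quadratic} has at least $2^n$ symmetric roots. Two of them are examined in \cite{PartIII}. Here no root has to be examined, because an inverse Gramian is positive definite. For $Q\ge0$, the statement of Step 1 is the case $s=0$ of \cite[Lemma 6]{LTmult}, and Step 3 is the completion of squares in \cite[Section V-C]{LTmult}.
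\end{remark}

When $Q=0$ one may take $P=0$. Then \eqref{eq:key} gives $\Phi_{11}=\Psi(1,0)$ and $\Phi_{12}=-M(1,0)(\Psi(1,0)')^{-1}$, and \eqref{eq:initial} becomes the solution of \cite{PartI}. For general $Q$, the hypothesis of Theorem \ref{thm:main} can be checked on the linear system \eqref{eq:ham}. The equivalence of (b) and (c) below is the classical conjugate point criterion \cite{Reid,Coppel}.

\begin{cor}\label{cor:conjugate}
Let $\Sigma_0,\Sigma_1>0$, let $(A,B)$ be uniformly controllable, and let $Q$ be symmetric. The following are equivalent:
\begin{enumerate}
\item[(a)] the system \eqref{eq:system} has a solution;
\item[(b)] equation \eqref{eq:Pi} has a solution;
\item[(c)] $\Phi_{12}(t,0)$ is invertible for all $t\in(0,1]$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
By Theorem \ref{thm:main}, (a) and (b) are equivalent, and by Lemma \ref{lem:reduction}(i) they imply (c). Assume (c). Take $X(0)=I$ and $Y(0)=-cI$ with $c>0$, so that $X(t)=\Phi_{11}(t,0)-c\,\Phi_{12}(t,0)$. On some interval $[0,\delta]$, equation \eqref{eq:Pi} has a local solution with $P(0)=0$. On that interval \eqref{eq:key} gives $X=F(I+cN)$, which is invertible for every $c>0$. On $[\delta,1]$, $X$ is invertible once $c$ exceeds the maximum there of $\|\Phi_{12}(t,0)^{-1}\Phi_{11}(t,0)\|$. For such $c$, $YX^{-1}$ is a solution of \eqref{eq:Pi}.
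\end{IEEEproof}

\section{Zero-noise limit and mass transport}\label{sec:zero}
Replace $B\,dw$ in \eqref{eq:sde} by $\sqrt\epsilon\,B\,dw$, with $\epsilon\ge0$. For $\epsilon=0$ this is a problem of optimal mass transport. The formulas below are those of \cite[Section III]{PartIII}, where the case $\epsilon=0$ is reached as a limit. Step 1 above allows all $\epsilon\ge0$ to be treated together.

\begin{thm}\label{thm:zero}
Under the assumptions of Theorem \ref{thm:main}, for each $\epsilon\ge0$ equation \eqref{eq:Pi} has a solution $\Pi_\epsilon$ with $\Pi_\epsilon(0)=S-W_\epsilon$, where
\[
W_\epsilon=\Sigma_0^{-1/2}\Big[\Big(\frac{\epsilon^2}{4}I+C\Big)^{1/2}-\frac\epsilon2I\Big]\Sigma_0^{-1/2}.
\]
The feedback $u=-B'\Pi_\epsilon x$ is optimal for \eqref{eq:problem} with noise $\sqrt\epsilon\,B\,dw$, and $\Pi_\epsilon\to\Pi_0$ uniformly on $[0,1]$ as $\epsilon\searrow0$.
\end{thm}

\begin{IEEEproof}
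Since $W_\epsilon>0$, the solution exists by Step 1. Let $F$ and $N$ be those of $\Pi_\epsilon$. Under the feedback,
\[
x(t)=F(t)\Big(x(0)+\sqrt\epsilon\int_0^tF^{-1}B\,dw\Big)
\]
is centered Gaussian with covariance $F(\Sigma_0+\epsilon N)F'$. At $t=1$ this equals $\Phi_{12}(W_\epsilon\Sigma_0W_\epsilon+\epsilon W_\epsilon)\Phi_{12}'=\Sigma_1$, so \eqref{eq:marginals} holds. For any $u\in\cU$ that meets \eqref{eq:marginals}, It\^o's formula for $x'\Pi_\epsilon x$ gives the usual completion of squares: the cost \eqref{eq:cost} equals
\begin{multline*}
\mE\int_0^1\|u+B'\Pi_\epsilon x\|^2dt+\epsilon\int_0^1\trace(B'\Pi_\epsilon B)\,dt\\
+\trace\big(\Pi_\epsilon(0)\Sigma_0-\Pi_\epsilon(1)\Sigma_1\big).
\end{multline*}
Only the first term depends on $u$, and the feedback makes it zero. Finally, $\Pi_\epsilon$ is given by \eqref{eq:PK} with $P=\Pi_0$ and $K=W_\epsilon-W_0$. Since $K\to0$ as $\epsilon\searrow0$, the convergence follows.
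\end{IEEEproof}

\section{Examples}\label{sec:examples}
First take the scalar system $A=0$, $B=1$, with $Q=-\omega^2$ and $\omega>0$. Equation \eqref{eq:Pi} is $\dot\Pi=\Pi^2+\omega^2$. Its local solutions $\omega\tan(\omega t+\theta)$ live on open intervals of length $\pi/\omega$. For $\omega\ge\pi$ the system \eqref{eq:system} therefore has no solution, so Theorem \ref{thm:main} cannot hold for arbitrary $Q$. For $\omega<\pi$ the theorem applies, with
\[
\Phi_{11}(t,0)=\cos\omega t,\qquad \Phi_{12}(t,0)=-\frac{\sin\omega t}{\omega}.
\]
When $\pi/2\le\omega<\pi$, the block $\Phi_{11}(t,0)$ vanishes at a point of $(0,1]$. The arguments in \cite{PartIII,LTmult} invert this block, and so do not cover this range as written.

Next take the inertial particles of \cite[Section IV]{PartIII},
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
They are simulated there with $Q=I$, $10I$ and $-5I$. Lemma \ref{lem:one} covers the first two weights. For $Q=-5I$ we check condition (c) of Corollary \ref{cor:conjugate}. Suppose that $\Phi_{12}(s,0)\eta=0$ with $0<s\le1$, and let $(x,y)$ solve \eqref{eq:ham} from $(0,\eta)$. Then $x=(\xi,\dot\xi)'$ vanishes at $0$ and at $s$, and $\ddot\xi=-B'y$. Wirtinger's inequality states that $\int_0^sf^2\le(s/\pi)^2\int_0^s\dot f^2$ for continuously differentiable $f$ with $f(0)=f(s)=0$. Integrating \eqref{eq:energy} and applying this to $\xi$ and $\dot\xi$ gives
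\[
\int_0^s\ddot\xi^2=5\int_0^s(\xi^2+\dot\xi^2)\le5(\pi^{-4}+\pi^{-2})\int_0^s\ddot\xi^2 .
\]
The constant is less than $1$, so $\ddot\xi=0$ on $[0,s]$. Hence $B'y=0$, $x=0$ and $\dot y=-A'y$ there, and $\eta=0$ by \eqref{eq:ctrb}. Theorems \ref{thm:main} and \ref{thm:zero} thus apply to this weight too, for all $\Sigma_0,\Sigma_1>0$.

\section{Conclusion}
For a uniformly controllable system whose Riccati equation \eqref{eq:Pi} has a solution, all solutions are labeled by their inverse closed-loop Gramians $W$, and these fill the cone of positive definite matrices. The terminal covariance is $\Phi_{12}(W\Sigma_0W+\epsilon W)\Phi_{12}'$, which is a bijection of that cone for every $\epsilon\ge0$. The theorem of Chen, Georgiou and Pavon is the case $\epsilon=1$.

The argument relies on noise and control entering through the same matrix, since this is what lets one Gramian describe both the accumulated noise and the Riccati flow. It does not extend as it stands to different channels, for which existence and uniqueness with $Q\ge0$ are proved in \cite{LTmult}.

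\end{document}
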